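# The Limits of Relative Error Bounds for Domain Adaptation

Claude

*Autonomous unpublished manuscript*

We ask how far the classical domain adaptation guarantee, $2\lambda+\frac12 d_{\Delta(H)}$, can be improved by changing both the learner and the class $\mathcal A$ of sets that compares the two unlabeled distributions. We consider binary classification, expected error in the large-sample limit, and classes $\mathcal A$ fixed before the data are seen. For the worst hypothesis class with growth function $O(m^d)$, $d$ a positive integer, and the best $\mathcal A$ with growth function $O(m^{d'})$, we find the optimal coefficient of $\lambda$ exactly. It is infinite for $d'<2d$, equals $2$ for $2d\le d'<4d$, and then decreases in steps, like $1+0.5603\ldots d/d'$. Unlabeled target data do not change these numbers, but they do matter for reaching the coefficient $1$. For decision stumps in $\mathbb R^N$, the best bound over all VC classes $\mathcal A$ is $\lambda+\Theta(d_{\mathcal A}^{1/N})$, and no learner that ignores the target sample has a bound of the form $\lambda+o(1)$ as $d_{\mathcal A}\to0$.

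---

## 1.1 Introduction

A learner receives labeled examples from a training task and unlabeled examples from a target task. Ben-David [1, Theorem 1.7] bounds the target error of a hypothesis in $H$ by its training error plus $\lambda+\frac12d_{\Delta(H)}$. Here $\lambda$ is the least sum of the two errors within $H$, and $d_{\Delta(H)}$ compares the unlabeled distributions on symmetric differences of hypotheses (see also [2]). For empirical risk minimization this gives $2\lambda+\frac12d_{\Delta(H)}$ in the limit.

The reason given in [1] for using $\Delta(H)$ is that its distance can be estimated from samples. The same is true of every class $\mathcal A$ with a polynomial growth function, and such a class need not resemble $H$. Could a simpler class do as well? Could a richer class, or a better learner, replace $2\lambda$ by $\lambda$?

Our first result settles the worst-case tradeoff. Let $H$ have growth $O(m^d)$ and allow $\mathcal A$ growth $O(m^{d'})$. The best coefficient of $\lambda$ that can be promised for every such $H$ is as follows.

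| Exponent allowed for $\mathcal A$ | Optimal coefficient |
|---|---|
| $d'<2d$ | no finite coefficient |
| $2d\le d'<4d$ | $2$ |
| $4d\le d'<6d$ | $(17+7\sqrt7)/27=1.3155\ldots$ |
| in general | $c_{\lfloor d'/d\rfloor}$ (Definition 1.2) |
| $d'/d\to\infty$ | $1+(2\beta+o(1))\,d/d'$ |

Here $\beta=0.28016\ldots$ is Bernstein's constant. So $\Delta(H)$ has the least exponent that supports a relative bound in general, and its coefficient cannot be improved until that exponent is doubled. The lower bounds hold against all learners and all classes $\mathcal A$ of the stated growth, even under covariate shift.

Our second result concerns the distinction, also drawn in [1], between *conservative* learners, which ignore the target sample, and *adaptive* ones. Conservative learners attain every finite entry of the table. Yet for threshold classifiers on the line, an adaptive learner achieves $\lambda+O(d_{\mathcal A})$ with half-lines as $\mathcal A$, while no conservative learner achieves $\lambda+o(1)$ for any VC class $\mathcal A$. We find the exact exponents for decision stumps in every dimension.

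Stavropoulos [3] recently obtained the coefficient $1$ with a discrepancy that depends on the learned predictor. Our results show the cost of doing without that dependence. Section 1.4.3 discusses earlier work in more detail.

---

## 1.2 Formal Framework and Notation

A *task* is a distribution $P$ over $\mathcal X\times\{-1,1\}$, with marginal $D_P$ on $\mathcal X$. We write $P$ for the training task and $Q$ for the target task. They form a *covariate shift pair* if both are labeled by the same function. All our hard examples are finitely supported pairs of this kind.

Let $\operatorname{sgn}(t)$ be $1$ for $t>0$ and $-1$ otherwise. A *predictor* is a function $f:\mathcal X\to[-1,1]$, with error
$$Er^P(f)=\tfrac12E_P[1-yf(x)].$$
This is the expected error of the binary classifier $\operatorname{sgn}(f(x)-\xi)$ for $\xi$ uniform in $[-1,1]$. For a class $H$ of binary hypotheses and a class $\mathcal A$ of sets, put
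$$\lambda=\inf_{h\in H}\big(Er^P(h)+Er^Q(h)\big),\qquad d_{\mathcal A}(D,D')=2\sup_{A\in\mathcal A}|D(A)-D'(A)|,$$
and abbreviate $\delta=d_{\mathcal A}(D_P,D_Q)$.

The set of finite convex combinations of hypotheses is $\operatorname{conv}(H)$. For even $k$, $\Delta^k(H)$ is the class of sets $\{x:h_1(x)\cdots h_k(x)=-1\}$ with $h_i\in H$. Thus $\Delta^2(H)=\Delta(H)$.

The growth function $\Pi_{\mathcal A}(m)$ is the largest number of traces of $\mathcal A$ on $m$ points. Clearly $\Pi_{\Delta^k(H)}\le\Pi_H^k$. We identify a sample with its empirical distribution and adopt the usual measurability conventions. We use three standard facts about a class of VC-dimension $v<\infty$ [4, 5, 6].

- Its growth function is at most $(em/v)^v$ for $m\ge v\ge1$.
- An i.i.d. sample of size $m$ is at expected $d_{\mathcal A}$-distance $O(\sqrt{v/m})$ from its distribution.
- Its dual class has finite VC-dimension.

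A *learner* may depend on $H$ and $\mathcal A$, may be randomized, and may output any predictor. A conservative learner receives a sample $S\sim P^m$. An adaptive learner also receives $U\sim D_Q^m$. If $f_m$ is the output, we set
$$R(P,Q)=\limsup_{m\to\infty}E\big[Er^Q(f_m)\big].$$

---

## 1.3 A Scale of Relative Bounds

**Definition 1.1** *A learner satisfies a* relative bound *for $(H,\mathcal A)$, with* coefficient *$a\ge1$ and* modulus *$\omega$, if for all tasks $P,Q$,*
$$R(P,Q)\le a\lambda+\omega(\delta).$$
*Here $\omega$ is nondecreasing and $\omega(\delta)\to0$ as $\delta\to0$.*

The optimal coefficients come from approximating the absolute value by polynomials.

**Definition 1.2** *For $k\ge2$, let $c_k$ be the least $c$ for which some polynomial $g$ of degree at most $k$ satisfies*
$$1-|t|\le g(t)\le c\,(1-|t|)\qquad(-1\le t\le1).\tag{1}$$
*Put $c_0=c_1=\infty$.*

The minimum exists by compactness, and it exceeds $1$. We may take $g$ even, so $c_{k+1}=c_k$ for even $k$. The next lemma shows that an optimal polynomial also defines a prediction rule.

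**Lemma 1.3** *For even $k\ge2$ there is an odd polynomial $\sigma$ of degree at most $k-1$ such that, on $[-1,1]$,*
$$|\sigma(t)|\le1\qquad\text{and}\qquad 1-t\sigma(t)\le c_k(1-|t|).$$

**Proof:** Let $k=2n+2$ and $c=c_k$, and let $g$ be even and optimal. It suffices to show that $g(0)=1$ and $g\le1$ on $[-1,1]$. Then $\sigma=(1-g)/t$ has the required properties.

Since $g(\pm1)=0$, on $[0,1]$ we can write $g(t)=(1-t)w(t)$. Here $w(t)=(1+t)q(t^2)$, with $\deg q\le n$ and $1\le w\le c$. Fix $b\in(1,c)$.

The function $w-b$ changes sign at least $n+1$ times in $(0,1)$. Otherwise, let $\tau_1,\dots,\tau_j$, with $j\le n$, be its sign changes, and choose the sign of $v=\pm(1+t)\prod_i(t^2-\tau_i^2)$ so that $v\,(w-b)\ge0$. Then $v>0$ wherever $w=c$, and $v<0$ wherever $w=1$. For small $\epsilon>0$ we get $1<w-\epsilon v<c$ on $[0,1]$. The even polynomial $g-\epsilon(1-t)v$ then contradicts the minimality of $c$.

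Hence $g(t)=b(1-t)$ at points $0<t_0<\dots<t_{n+1}=1$. Write $g(t)=G(t^2)$ and $s_i=t_i^2$. Then $G$ is the Lagrange interpolant of $\psi(s)=b(1-\sqrt s)$ at $s_0,\dots,s_{n+1}$. Since $(-1)^j\psi^{(j)}>0$ on $(0,\infty)$ for $j\ge1$, Newton's formula reads
$$G(s)=\psi(s_0)+\sum_{j=1}^{n+1}\alpha_j\prod_{i<j}(s_i-s),\qquad\alpha_j>0.$$
For the same reason, the remainder $\psi(s)-G(s)$ is positive for $0<s<s_0$. Thus $g(0)\le b$, and $g$ is nonincreasing on $[0,t_0]$. For $t\ge t_0$,
$$g(t)\le c(1-t_0)=(c/b)\,g(t_0)\le(c/b)\,g(0).$$
Letting $b\downarrow1$ gives $g(0)=1$. Letting $b\uparrow c$ then gives $g\le1$. ■

Let $E_k$ be the least uniform error in approximating $|t|$ on $[-1,1]$ by a polynomial of degree at most $k$. Bernstein proved that $kE_k$ converges to a constant $\beta$, whose value is $0.28016\ldots$ [7].

**Lemma 1.4** *We have $c_2=2$, $c_4=(17+7\sqrt7)/27$, and $c_k=1+(2\beta+o(1))/k$.*

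**Proof:** By the preceding proof, $g(0)=1$. For $k=2$ this forces $g=1-t^2$, so $c_2=2$ and $\sigma(t)=t$.

For $k=4$ we have $w(t)=(1+t)(1-bt^2)$ for some $b$, and $w(1)\ge1$ forces $b\le\frac12$. The choice $b=\frac12$ is feasible and minimizes $w$ pointwise. Its maximum is attained at $t=(\sqrt7-1)/3$ and equals $(17+7\sqrt7)/27$. In this case $\sigma(t)=(3t-t^3)/2$.

By (1), $g-(c_k-1)/2$ is within $(c_k-1)/2$ of $1-|t|$. Hence $c_k\ge1+2E_k$.

For the other direction, fix $j\ge1$. The function
$$\rho(t)=\frac1{1+|t|}+|t|(1-t^2)^j$$
has a Lipschitz derivative on $[-1,1]$. By Jackson's theorem, it is within $O_j(k^{-2})$ of a polynomial $\tilde\rho$ of degree at most $k-2$. Let $p$ be the best approximation to $|t|$ of degree $k-2-2j$, and put $q=\tilde\rho-(1-t^2)^jp$. Since $(1+|t|)(1-t^2)^j\le e^{|t|-jt^2}\le e^{1/(4j)}$,
$$\big|(1+|t|)q(t)-1\big|\le\tau:=e^{1/(4j)}E_{k-2-2j}+O_j(k^{-2}).$$
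For large $k$, the polynomial $(1-t^2)q/(1-\tau)$ shows that $c_k\le(1+\tau)/(1-\tau)$. Let $k\to\infty$ and then $j\to\infty$. ■

---

## 1.4 The Optimal Coefficient

### 1.4.1 What a Small Class of Sets Can Detect

A lower bound must defeat a class $\mathcal A$ about which we know only the growth rate. We show that a finite grid can be placed in Euclidean space so that $\mathcal A$ is no more powerful than tests that consult a few of the grid's dividing hyperplanes.

**Definition 1.5** *Let $Z=\prod_{i=1}^M\{0,\dots,L_i\}$. A* cut *is a pair $(i,j)$ with $1\le j\le L_i$. A function $g:Z\to\{0,1\}$* uses *this cut if $g(z)\ne g(z-e_i)$ for some $z$ with $z_i=j$. For a signed measure $w$ on $Z$, let*
$$\|w\|_r=\max\Big\{\Big|\sum_zw(z)g(z)\Big|:\ g\text{ uses at most }r\text{ cuts}\Big\}.$$
*Thresholds $\theta_{i,1}<\dots<\theta_{i,L_i}$ on each axis divide $\mathbb R^M$ into open cells $C_z$, $z\in Z$. A* realization *of $Z$ is a choice of thresholds and of a finitely supported distribution $K_z$ on each $C_z$. It maps $w$ to $Kw=\sum_zw(z)K_z$.*

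**Lemma 1.6** *Let $r\ge0$ be an integer, and let $\mathcal A$ be a class of subsets of $\mathbb R^M$ with $\Pi_{\mathcal A}(m)=o(m^{r+1})$. For every finite set $W$ of signed measures on $Z$ and every $\eta>0$, some realization satisfies*
$$|Kw(A)|\le\|w\|_r+\eta\qquad\text{for all }w\in W,\ A\in\mathcal A.$$

**Proof:** We may assume that $W=-W$. Suppose that no realization works. Fix $b$ with $\Pi_{\mathcal A}((r+1)b)<b^{r+1}$, and let $n$ be a large integer, to be chosen below.

*Step 1: boundedly many witnesses.* Let $\theta$ be a system of thresholds in $[n]$ all of whose cells meet $[n]^M$. Consider the game in which one player picks a point $x_z\in C_z\cap[n]^M$ for each $z$, and the other picks $(A,w)\in\mathcal A\times W$ and receives
$$\sum_zw(z)1_A(x_z)-\|w\|_r.$$
Only the trace of $A$ on $[n]^M$ matters, so the game is finite. The marginals of a mixed strategy of the first player form a realization. By our assumption and the minimax theorem, some distribution over pairs $(A,w)$ earns at least $\eta$ against every choice of points.

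Consider the following subsets of $\mathcal A\times W$, indexed by $x\in\mathbb R^M$ and $w_0\in W$:
$$\{(A,w):w=w_0,\ x\in A\}\qquad\text{and}\qquad\{(A,w):w=w_0\}.$$
They form a class of finite VC-dimension, because the dual of $\mathcal A$ does and $W$ is finite. The payoff is a linear combination of their indicators, with total absolute coefficient at most $2\sum_{w\in W}\sum_z|w(z)|$. By uniform convergence, there are pairs $(A^t_\theta,w^t_\theta)$, $t=1,\dots,T$, whose average payoff is positive against every choice of points. The number $T$ depends on neither $n$ nor $\theta$.

*Step 2: making the witnesses uniform.* A *frame* is a tuple $(F_1,\dots,F_M)$ with $F_i\subseteq[n]$ and $|F_i|=2L_i+1$. The elements in even positions define thresholds $\theta$. Those in odd positions define one point $x_z$ in each cell. Color the frame by
$$\Big(w^t_\theta,\ \big(1_{A^t_\theta}(x_z)\big)_{z\in Z}\Big)_{t\le T}.$$
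The number of colors is bounded independently of $n$. By the product Ramsey theorem [8], if $n$ is large enough there are sets $Y_i\subseteq[n]$, with $|Y_i|=L_i+1+2bL_i$, such that all frames with $F_i\subseteq Y_i$ have the same color. Write this color as $(w^t,g^t)_{t\le T}$, where $g^t:Z\to\{0,1\}$.

The average payoff is positive, so $\sum_zw^t(z)g^t(z)>\|w^t\|_r$ for some $t$. Fix this $t$. The function $g=g^t$ uses at least $r+1$ cuts.

*Step 3: counting traces.* Read $Y_i$ in increasing order as
$$a_{i,0},\ I_{i,1},\ a_{i,1},\ \dots,\ I_{i,L_i},\ a_{i,L_i}.$$
The $a_{i,j}$ are single elements, called anchors. Each block $I_{i,j}$ has $2b$ elements, called alternately candidates and probes.

Choose each threshold $\theta_{i,j}$ among the candidates of $I_{i,j}$. Let $x$ be a point whose coordinates are anchors or probes, and let $C_z$ be its cell. Using anchors, we can complete $\theta$ and $x$ to a frame in which $x_z=x$. Therefore
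$$1_{A^t_\theta}(x)=g(z).$$

Select $r+1$ cuts used by $g$. For each selected cut $(i,j)$, take $z$ with $z_i=j$ and $g(z)\ne g(z-e_i)$. Form the $b$ points whose $i$th coordinate is a probe of $I_{i,j}$ and whose other coordinates are the anchors $a_{i',z_{i'}}$. On such a point, $1_{A^t_\theta}$ equals $g(z)$ exactly when the probe exceeds $\theta_{i,j}$. So the trace of $A_\theta^t$ on these $b$ points determines $\theta_{i,j}$.

Varying the $r+1$ selected thresholds now gives $b^{r+1}$ different traces on $(r+1)b$ points. This contradicts the choice of $b$. ■

### 1.4.2 Matching Error Bounds

All our learners come from one minimax construction.

**Lemma 1.7** *Let $H$ be a hypothesis class, $a\ge1$ and $\sigma:[-1,1]\to[-1,1]$. Suppose that for all $u\in\operatorname{conv}(H)$, $h\in H$ and distributions $D,D'$,*
$$\big|E_D[\sigma(u)h]-E_{D'}[\sigma(u)h]\big|\le B\,d_{\mathcal A}(D,D').\tag{2}$$
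*From a labeled sample $S$ of size $m$ and an unlabeled sample $V$, one can choose a predictor $f$ such that, for every $Q$ and every $h\in H$,*
$$Er^Q(f)\le Er^Q(h)+aEr^S(h)+\tfrac12\Gamma+\tfrac B2d_{\mathcal A}(V,D_Q)+\tfrac1m,$$
*where*
$$\Gamma=\sup_{u\in\operatorname{conv}(H)}\big(E_V[1-u\sigma(u)]-aE_S[1-|u|]\big).$$

**Proof:** Let $H_0\subseteq H$ be a finite set representing all traces of $H$ on the points of $S$ and $V$. Let $\mathcal F$ be the convex hull of the functions $\sigma(u)$, and define the affine functionals
$$\psi_h(f)=\tfrac12E_V[1-fh]-aEr^S(h).$$
Given a probability vector $\pi$ on $H_0$, put $u=\sum_h\pi_hh$. Then
$$\sum_h\pi_hEr^S(h)=\tfrac12E_S[1-yu]\ge\tfrac12E_S[1-|u|],$$
so $\sum_h\pi_h\psi_h(\sigma(u))\le\Gamma/2$. By the minimax theorem, some $f\in\mathcal F$ has $\psi_h(f)\le\Gamma/2+1/m$ for all $h\in H_0$, and hence for all $h\in H$.

Pointwise, $1-yf\le(1-yh)+(1-fh)$. Take expectations under $Q$ and apply (2), which extends to $\mathcal F$ by convexity. ■

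The next lemma turns two unlabeled distributions into a hard learning problem.

**Lemma 1.8** *Let $h_1,\dots,h_n\in H$ have average $u$, and let $D,D'$ have disjoint finite supports. Let $P$ have marginal $D$ and labels $\operatorname{sgn}(u)$. Let $Q_j$ have marginal $D'$ and labels $h_j$. Each $(P,Q_j)$ is a covariate shift pair, and for every learner,*
$$\frac1n\sum_j\lambda(P,Q_j)\le\tfrac12E_D[1-|u|],\qquad\frac1n\sum_jR(P,Q_j)\ge\tfrac12E_{D'}[1-|u|].$$

**Proof:** We have $\lambda(P,Q_j)\le Er^P(h_j)$, which gives the first inequality. The learner's input has the same law for all $j$, and every predictor satisfies
$$\frac1n\sum_jEr^{Q_j}(f)=\tfrac12E_{D'}[1-fu]\ge\tfrac12E_{D'}[1-|u|].$$
This gives the second. Covariate shift follows from the disjointness of the supports. ■

**Example 1:** *Let $H_{N,d}$ consist of the functions*
$$x\mapsto\pm\prod_{j=1}^d\operatorname{sgn}(x_{ij}-\theta_j),\qquad i\in[N],\ \theta_j\in[-\infty,\infty),$$
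*on $\mathbb R^{N\times d}$. Its growth function is at most $2N(m+1)^d$. The class $H_{N,1}$ is the class of decision stumps on $\mathbb R^N$.*

We can now state the main theorem.

**Theorem 1.9**

1. *Let $H$ have finite VC-dimension, let $k\ge2$ be even, and let $\mathcal A=\Delta^k(H)$. Some conservative learner satisfies, for all $P,Q$,*
$$E\big[Er^Q(f_m)\big]\le\inf_{h\in H}\big(c_kEr^P(h)+Er^Q(h)\big)+\frac{B_k}2\,\delta+O(m^{-1/2}).$$
*Here $B_k$ depends only on $k$, with $B_2=1$ and $B_4=2$. The implied constant depends only on $k$ and the VC-dimension of $H$.*

2. *Let $H=H_{N,d}$, $k\ge2$ and $1\le a<(1-N^{-1/2})c_k$. There is $\kappa>0$ with the following property. For every $\mathcal A$ with $\Pi_{\mathcal A}(m)=o(m^{(k+1)d})$, every $\eta>0$ and every adaptive learner, some covariate shift pair has*
$$\delta\le\eta\qquad\text{and}\qquad R(P,Q)\ge a\lambda+\kappa.$$

3. *Let $H=H_{2,d}$. For every $\mathcal A$ with $\Pi_{\mathcal A}(m)=o(m^{2d})$, every $\eta>0$ and every adaptive learner, some covariate shift pair has $\lambda=0$, $\delta\le\eta$ and $R(P,Q)\ge\frac12$.*

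**Proof:** *Part 1.* Take $\sigma$ from Lemma 1.3, and let $B_k$ be the sum of the absolute values of its coefficients. For odd $j<k$, the function $u^jh$ is a convex combination of products of $j+1$ hypotheses. Inserting factors $h\cdot h$ turns each into a product of exactly $k$ hypotheses, which equals $1-2\cdot1_A$ for some $A\in\Delta^k(H)$. So (2) holds with $B=B_k$.

Apply Lemma 1.7 with $a=c_k$, taking $V$ to be the points of $S$. Lemma 1.3 gives $\Gamma\le0$. Since $E\,d_{\mathcal A}(V,D_Q)\le\delta+O(m^{-1/2})$, the claim follows by taking expectations for each fixed $h$.

*Part 2.* Put $a'=a/(1-N^{-1/2})<c_k$. No polynomial of degree at most $k$ satisfies (1) with $c=a'$. By compactness, the constraints at some finite set of points are already infeasible. Farkas' lemma gives nonnegative measures $\alpha_0,\alpha_1$ on that set, with equal moments of orders $0,\dots,k$, such that
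$$\int(1-|t|)\,d\alpha_1>a'\int(1-|t|)\,d\alpha_0.$$
Normalize them to be probability measures.

Define $\mu$ on $\{-1,1\}^N$ by drawing $t\sim\alpha_0$ and then $N$ independent signs $v_i$ of mean $t$. Define $\nu$ in the same way from $\alpha_1$. Every monomial of degree at most $k$ has the same expectation under $\mu$ and $\nu$.

Let $\Phi(v)=1-\big|\frac1N\sum_iv_i\big|$. Then
$$1-|t|\ \ge\ E[\Phi\mid t]\ \ge\ 1-\sqrt{t^2+(1-t^2)/N}\ \ge\ (1-N^{-1/2})(1-|t|).$$
The first two inequalities are Jensen's. The last holds because its left side is concave on $[0,1]$ and the two sides agree at $0$ and $1$. Consequently,
$$E_\nu\Phi>aE_\mu\Phi.\tag{3}$$

Subtract $\min(\mu,\nu)$ from both measures and renormalize. This preserves the equality of the moments. It also preserves (3), since $a\ge1$ and $\Phi\ge0$. So we may assume that $\mu$ and $\nu$ have disjoint supports. Put $\kappa=\frac12(E_\nu\Phi-aE_\mu\Phi)$.

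Next, replace each sign $v_i$ by an independent, uniformly random row of $d$ signs with product $v_i$. This gives distributions $\tilde\mu,\tilde\nu$ on $\{-1,1\}^{N\times d}$, again with disjoint supports.

Let $r=(k+1)d-1$, and consider a monomial of degree at most $r$. If it contains a nonempty proper part of some row, it has mean zero under both distributions. Otherwise it is a product of at most $k$ of the $v_i$, and again its two means agree. Viewing $\{-1,1\}^{N\times d}$ as a grid with one cut on each axis, we obtain $\|\tilde\mu-\tilde\nu\|_r=0$.

Lemma 1.6 gives a realization with $d_{\mathcal A}(K\tilde\mu,K\tilde\nu)\le\eta$. Its thresholds define hypotheses $h_i(x)=\prod_j\operatorname{sgn}(x_{ij}-\theta_{ij})$ in $H_{N,d}$. The vector $(h_1,\dots,h_N)$ has law $\mu$ under $K\tilde\mu$ and law $\nu$ under $K\tilde\nu$. By Lemma 1.8, the average of $R(P,Q_i)-a\lambda(P,Q_i)$ over $i$ is at least $\kappa$.

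*Part 3.* Let $\mu$ be uniform on $\{(1,1),(-1,-1)\}$, and let $\nu$ be uniform on the other two sign vectors. Their moments of degree one agree, $E_\mu\Phi=0$, and $E_\nu\Phi=1$. Repeat the last three paragraphs with $k=1$ and $N=2$. ■

**Corollary 1.10** *Let $d\ge1$ be an integer and $d'\ge0$. Then*
$$\sup_{H:\ \Pi_H=O(m^d)}\ \ \inf_{\mathcal A:\ \Pi_{\mathcal A}=O(m^{d'})}\ \inf\{a:\text{some learner has coefficient }a\text{ for }(H,\mathcal A)\}=c_{\lfloor d'/d\rfloor}.$$
*This holds both for conservative and for adaptive learners.*

**Proof:** Let $k=\lfloor d'/d\rfloor$. For $k\le1$, use part 3 of the theorem. Otherwise, part 1, applied with the largest even integer not exceeding $k$, gives the upper bound. Since $d'<(k+1)d$, part 2 gives the lower bound as $N\to\infty$. ■

If complexity is measured by VC-dimension, the same tradeoff holds up to logarithms.

**Corollary 1.11** *There is an absolute constant $C$ such that the following holds whenever $v\ge C$ and $Cv\le v'\le2^{v/C}$. Let $H$ and $\mathcal A$ in Corollary 1.10 range instead over classes of VC-dimension at most $v$ and $v'$, respectively. Then the resulting coefficient lies between*
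$$1+\frac{v}{Cv'\log v}\qquad\text{and}\qquad1+\frac{Cv\log(v'/v)}{v'}.$$

**Proof:** The bound $\Pi_{\Delta^k(H)}\le\Pi_H^k$ shows that $\Delta^k(H)$ has VC-dimension $O(vk\log k)$. For the upper bound, take an even $k$ of order $(v'/v)/\log(v'/v)$ and use Lemma 1.4.

The class $H_{N,d}$ has VC-dimension $O(d\log(2d)+\log N)$. For the lower bound, take $d$ to be a small constant times $v/\log v$, and let $k=\lfloor v'/d\rfloor$. By Lemma 1.4, some $N=O(k^2)$ gives $(1-N^{-1/2})c_k=1+\Omega(1/k)$. For large $C$, the class $H_{N,d}$ has VC-dimension at most $v$. Every class of VC-dimension at most $v'$ has growth $o(m^{(k+1)d})$, so part 2 of the theorem applies. ■

### 1.4.3 Comparison with Earlier Bounds

- **Lower bounds.** Ben-David, Lu, Luu and Pál [9] showed that neither a small $\lambda$ nor a small $d_{\Delta(H)}$ can be dispensed with, even under covariate shift. Livni and Mansour [10] compared VC classes with tests on pairs of points, and constructed far-apart distributions that a given VC class cannot distinguish. Theorem 1.9 ranges over all classes $\mathcal A$, but requires the hidden difference to be one that matters for learning $H$, and it identifies the resulting loss exactly.

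- **Upper bounds.** The best comparable guarantee we know is that of Stavropoulos [3]. A multiaccurate randomized predictor $f$ has target error at most $\lambda+\epsilon$ plus a discrepancy built from $f$ and $H$. That discrepancy depends on the training labels through $f$, so our lower bounds do not apply to it. Part 1 of Theorem 1.9 uses a distance between the unlabeled distributions alone, as in [1]. For $k=2$ it recovers the classical coefficient.

- **Borrowed ideas.** Using minimax duality and improper outputs to lower an approximation factor follows Bousquet, Kane and Moran [11]. The duality between moment matching and approximation of $|t|$ is well known; see Cai and Low [12]. The numbers $c_2$ and $c_4$ are the classical asymptotic error ratios of the 1- and 3-nearest neighbor rules [5, Chapter 5]. Step 1 of Lemma 1.6 uses the sparsification argument of Moran and Yehudayoff [13]. Step 2 is in the spirit of the Ramsey arguments in [14, 15]. Step 3 resembles the model-theoretic bound on dp-rank by VC density [16].

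---

## 1.5 Where Adaptive Predictors Do Better

Corollary 1.10 lets the hypothesis class depend on the allowed growth of $\mathcal A$. We now fix a simple hypothesis class, allow $\mathcal A$ any finite VC-dimension, and ask for the coefficient $1$.

Let $\mathcal O$ be the class of orthants $\{x:x_i>\theta_i\text{ for all }i\}$ in $\mathbb R^N$, where $\theta_i\in[-\infty,\infty)$. It has VC-dimension $N$.

**Theorem 1.12** *Let $H=H_{N,1}$ be the decision stumps on $\mathbb R^N$, and let $\mathcal A$ be any class of finite VC-dimension. Below, $C_N$ depends only on $N$, and $c>0$ depends only on $N$ and the VC-dimension of $\mathcal A$.*

1. *If $\mathcal A=\mathcal O$, some adaptive learner satisfies $R(P,Q)\le\lambda+C_N\delta^{1/N}$. For every $\mathcal A$, every relative bound with coefficient $1$ has $\omega(\delta)\ge c\,\delta^{1/N}$ for $0<\delta\le1$.*

2. *No conservative learner satisfies a relative bound with coefficient $1$, whatever the modulus.*

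3. *Suppose a conservative learner is given $\delta_0\in(0,1]$ and the promise that $\delta\le\delta_0$. If $\mathcal A=\mathcal O$, it can guarantee $R(P,Q)\le\lambda+C_N\delta_0^{1/(N+1)}$. For every $\mathcal A$ and every such learner, some pair obeying the promise has $R(P,Q)\ge\lambda+c\,\delta_0^{1/(N+1)}$.*

*The lower bounds hold even when only covariate shift pairs are allowed.*

Enlarging $H$ can only decrease $\lambda$. So the lower bounds also hold for half-spaces in $\mathbb R^N$.

### 1.5.1 The Learners

**Lemma 1.13** *Let $u\in\operatorname{conv}(H_{N,1})$, and let $G$ have bounded continuous derivatives of orders $1,\dots,N$. Then $G(u)$ is a constant plus a linear combination of orthant indicators, with total absolute coefficient at most $e^2\max_{1\le j\le N}\|G^{(j)}\|_\infty$.*

**Proof:** Write $u(x)=u_0+\sum_i\sum_\theta J_{i,\theta}1[x_i>\theta]$, where $\sum_{i,\theta}|J_{i,\theta}|\le2$. Telescoping in each coordinate gives
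$$G(u(x))=G(u_0)+\sum_{\emptyset\ne I\subseteq[N]}\ \sum_{(\theta_i)_{i\in I}}c_{I,\theta}\prod_{i\in I}1[x_i>\theta_i].$$
Here $c_{I,\theta}$ is an $|I|$-fold finite difference of $G$ with steps $J_{i,\theta_i}$. Its absolute value is at most $\|G^{(|I|)}\|_\infty\prod_{i\in I}|J_{i,\theta_i}|$. Sum these bounds, using $\prod_i(1+\sum_\theta|J_{i,\theta}|)\le e^2$. ■

**Proof of the upper bounds in Theorem 1.12:** For $0<\gamma\le1$, put $G_\gamma(t)=\sqrt{t^2+\gamma^2}$ and $\sigma_\gamma=G_\gamma'$. Then
$$|t|\le G_\gamma(t)\le|t|+\gamma,\qquad|\sigma_\gamma|\le1,\qquad t\sigma_\gamma(t)\ge|t|-\gamma.$$
By scaling, $\|G_\gamma^{(j)}\|_\infty=O_j(\gamma^{1-j})$ for $j\ge1$.

Orthants are closed under intersection, and each stump has the form $\pm(2\cdot1_O-1)$ for an orthant $O$. So Lemma 1.13 gives (2) for $\sigma_\gamma$ and $\mathcal O$, with $B=O_N(\gamma^{-N})$. Applied to $G_\gamma$, it also gives
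$$E_D|u|-E_{D'}|u|\le\inf_{0<\gamma\le1}\Big(\gamma+O_N(\gamma^{1-N})\,d_{\mathcal O}(D,D')\Big)=O_N\big(d_{\mathcal O}(D,D')^{1/N}\big).\tag{4}$$

For part 3, use Lemma 1.7 with $a=1$ and $\sigma=\sigma_\gamma$, taking $V$ to be the points of $S$. Then $\Gamma\le\gamma$, so $R(P,Q)\le\lambda+\gamma/2+O_N(\gamma^{-N}\delta_0)$. Choose $\gamma=\delta_0^{1/(N+1)}$.

For part 1, take instead $V=U$ and $\gamma=m^{-1/(2N+2)}$. By (4),
$$\Gamma\le\gamma+O_N\big(d_{\mathcal O}(D_S,U)^{1/N}\big).$$
By Jensen's inequality, $\limsup_mE\,\Gamma=O_N(\delta^{1/N})$. The term $B\,d_{\mathcal O}(U,D_Q)$ has expectation $O_N(\gamma^{-N}m^{-1/2})$, which tends to zero. ■

### 1.5.2 The Hard Tasks

We use a finite version of the digit-parity distributions in [1, Example 1].

**Example 2:** *Let $L\ge3$ be odd, and let $\mu$ be uniform on $Z=\{0,\dots,L\}^N$. The signs $s_i=(-1)^{z_i}$ are independent and uniform. Let $\chi=\prod_is_i$. For $1\le j\le L$, define the stump*
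$$h_{i,j}(z)=\begin{cases}(-1)^j&\text{if }z_i\ge j,\\(-1)^{j-1}&\text{if }z_i<j.\end{cases}$$
*Let $\mathcal L$ be the list of these $NL$ stumps together with $N-1$ copies of the constant $-1$. Its length is $n=NL+N-1$.*

The sum $\sum_jh_{i,j}$ equals $1$ at $z_i=0$, and it changes by $2(-1)^j$ at the $j$th cut. So it equals $s_i$, and the average of $\mathcal L$ is
$$u=\frac{s_1+\dots+s_N-N+1}{n}.$$
The label $y=\operatorname{sgn}(u)$ is $1$ exactly when all $s_i=1$. It follows that
$$|u|\ge\frac1n,\qquad|u|=-u+\frac2n1[y=1],\qquad E_\mu[y\chi]=2^{1-N}.\tag{5}$$

**Proof of the lower bounds in Theorem 1.12:** Let $r$ be the VC-dimension of $\mathcal A$, so that Lemma 1.6 applies. Constants below depend only on $N$ and $r$.

A *box* is a product of intervals in the grid. A function that uses at most $r$ cuts is constant on each box of a partition into at most $(r+1)^N$ boxes. Hence, on any $N$-dimensional grid,
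$$\|w\|_r\le(r+1)^N\max_{I\text{ a box}}|w(I)|.\tag{6}$$
The sum of $\chi$ over any box of $Z$ is $0$, $1$ or $-1$.

*Part 1.* Suppose first that $N\ge2$, and let $\mu_\pm=(1\pm\chi)\mu$. These distributions have disjoint supports. By (6) and Lemma 1.6, some realization has $d_{\mathcal A}(K\mu_+,K\mu_-)\le CL^{-N}$. Since $E_\mu[\chi u]=0$, (5) gives
$$E_{\mu_+}|u|-E_{\mu_-}|u|=2^{2-N}/n.$$
Lemma 1.8 now shows that $\omega(CL^{-N})\ge2^{1-N}/n$ for every odd $L\ge3$. As $\omega$ is nondecreasing, the claim follows.

For $N=1$, let $P$ put mass $1-t$ at $0$ and mass $t$ at $1$, both with label $-1$. Let $Q$ move the mass $t$ to the point $2$, with either label. Then $\lambda=0$ and $\delta\le2t$, and one of the two labels forces $R(P,Q)\ge t/2$.

*Parts 2 and 3.* The target marginal will now depend on the labeling hypothesis. For $h\in\mathcal L$ and $0\le\epsilon\le\frac12$, define the probability distribution
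$$\nu_{h,\epsilon}=\big(1-\epsilon(\chi h-b_h)\big)\mu,\qquad b_h=E_\mu[\chi h].$$
A stump is constant on each of two complementary boxes. Therefore $|b_h|\le2(L+1)^{-N}\le2^{-N}$, and
$$|(\mu-\nu_{h,\epsilon})(I)|\le4\epsilon(L+1)^{-N}\qquad\text{for every box }I.$$

To obtain covariate shift, we separate the supports. Split each cell of $Z$ along the first axis into $2J$ subcells. For a measure $w$ on $Z$, let $w^0$ spread the mass of each cell equally over its even subcells, and let $w^1$ do so over its odd subcells.

On a box of the finer grid, the value of $w^0$ is an average of values of $w$ on boxes of $Z$, possibly empty. If $\nu$ is a probability distribution, then $\nu^0-\nu^1$ has absolute value at most $2/J$ on such a box, because adjacent layers cancel except at the two ends. Thus $\mu^0-\nu_{h,\epsilon}^1$ has absolute value at most $4\epsilon(L+1)^{-N}+2/J$ on every box.

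Fix $\eta>0$ and take $J$ large. By (6) and Lemma 1.6, one realization of the finer grid satisfies
$$d_{\mathcal A}(K\mu^0,K\nu^1_{h,\epsilon})\le C\epsilon L^{-N}+\eta\qquad\text{for all }h\in\mathcal L,\ \epsilon\in\{0,\tfrac1n,\tfrac12\}.\tag{7}$$
Let $P$ have marginal $K\mu^0$ and labels $y$. Let $Q_{h,\epsilon}$ have marginal $K\nu^1_{h,\epsilon}$ and labels $h$. All these pairs satisfy covariate shift. As in Lemma 1.8, the average of $\lambda(P,Q_{h,\epsilon})$ over $h\in\mathcal L$ is at most $\frac12E_\mu[1-|u|]$.

A conservative learner's output has the same law for all these targets. Let $f(z)$ be its expected prediction at a point drawn from the realization of a uniformly random odd subcell of $z$. Pass to a subsequence of sample sizes along which $f$ converges, and keep the name $f$ for the limit. Then
$$R(P,Q_{h,\epsilon})\ge\tfrac12\big(1-E_\mu[fh-\epsilon f\chi+\epsilon b_hfh]\big).$$

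Put $\rho=E_\mu|f-y|$. By (5),
$$E_\mu[|u|-fu]=E_\mu\big[|u|\,|f-y|\big]\ge\rho/n,\qquad E_\mu[f\chi]\ge2^{1-N}-\rho.$$
Averaging over $h$ and using $|b_h|\le2^{-N}$, we obtain
$$\max_{h\in\mathcal L}\big(R(P,Q_{h,\epsilon})-\lambda(P,Q_{h,\epsilon})\big)\ \ge\ \frac12\Big(\frac\rho n+\epsilon\,(2^{-N}-\rho)\Big).\tag{8}$$

For part 3, take $\epsilon=1/n$ and $\eta=L^{-N-1}$. The right side of (8) equals $2^{-N-1}/n$, while (7) gives $\delta\le C'L^{-N-1}$. Choose the least odd $L\ge3$ for which $C'L^{-N-1}\le\delta_0$.

For part 2, suppose that a conservative learner has coefficient $1$ and modulus $\omega$. Given $L$, choose $\eta\le L^{-N}$ so small that $\omega(\eta)\le2^{-N-2}/n$. With $\epsilon=0$, (7) and (8) give $\rho\le2^{-N-1}$. With $\epsilon=\frac12$, they then give
$$\omega\big((C+1)L^{-N}\big)\ge2^{-N-3}.$$
This holds for every odd $L\ge3$, contradicting $\omega(\delta)\to0$. ■

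The last argument explains what the target sample provides. When the marginals almost agree, the learner must follow the fine oscillations of the training labels in order to compete with $\lambda$. A slightly larger shift makes following them costly. An adaptive learner can tell the two situations apart, and a conservative learner cannot.
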